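\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\per}{per}

\title{Stability and the online validity of conformal e-testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The running product of conformal e-values is an e-value at each fixed time,
  but it is known to violate Ville's inequality arbitrarily badly.
  We show that the violation is at most logarithmic for bounded e-predictors
  whose $n$th e-value changes by $O(1/n)$ when one earlier observation is replaced:
  under exchangeability, the product ever reaches $c$ with probability $O(c^{-1}\ln c)$.
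  This covers the log-optimal e-values against independent alternatives
  with uniformly bounded likelihood ratios.
  Ville's bound $1/c$ itself is recovered in the limit of small bets with small stability constant.
  The rate $1/n$ is sharp: with any weaker rate,
  the product can be almost surely unbounded for a fair coin.
  For arbitrary e-predictors, we show that the running average of the product
  ever reaches $c$ with probability $O(c^{-1}\ln c)$, and that this order is exact.
\end{abstract}

\section{Introduction}

A conformal test martingale can be watched indefinitely.
If the observations are exchangeable, Ville's inequality bounds by $1/c$
the probability that it ever reaches the level $c$ \cite[Part~III]{ALRW}.
Vovk, Nouretdinov, and Gammerman \cite{VNG} studied a simpler, deterministic alternative,
which is to multiply conformal e-values.
The resulting \emph{conformal e-pseudomartingale} $S_n$ has expectation~1 for every $n$.
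However, for each $c$ it can be made to reach $c$ with probability arbitrarily close to~1
\cite[Proposition~2]{VNG}.
Their positive results on validity are therefore confined to a fixed time
and to the long-run frequency of false alarms.

In later simulations \cite{VNG2} the same authors found that natural conformal e-pseudomartingales
are often distributed much like genuine likelihood ratio martingales.
They had no theoretical explanation and asked for partial validity results.
In this paper we show that little of Ville's inequality is lost for natural e-predictors,
and we locate the point where it breaks down.
\begin{itemize}
\item
  Suppose the e-values are bounded and the $n$th of them changes by $O(1/n)$
  when an earlier observation is replaced.
  Then $\P(\exists n:S_n\ge c)=O(c^{-1}\ln c)$,
  uniformly over exchangeable distributions (Theorem~\ref{thm:stable}).
  For fixed $c$, the bound $1/c$ is recovered in the limit
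  of small bets with small stability constant (Theorem~\ref{thm:exact}).
\item
  If $1/n$ is replaced by $\omega_n/n$, with $\omega_n\to\infty$ however slowly,
  $S_n$ can be almost surely unbounded for a fair coin (Proposition~\ref{prop:rate}).
\item
  For every e-predictor, the bound $O(c^{-1}\ln c)$ holds
  for the running average of $S_n$ (Theorem~\ref{thm:average}).
  It holds for $S_n$ itself as long as the observed sizes of the bets
  stay comparable to a schedule fixed in advance (Theorem~\ref{thm:schedule}).
  In both cases the order is exact (Proposition~\ref{prop:log}).
\end{itemize}
Two facts lie behind the upper bounds.
The gain from optional stopping is at most linear in the expected total size of the bets,
however many observations there are (Theorem~\ref{thm:stopping}).
And for regular betting, the capital decays exponentially in that same total,
so that only a total of order $\ln c$ matters.

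To our knowledge, the only guarantee available so far
for monitoring a general conformal e-pseudomartingale was the union bound over time,
whose threshold must grow with the number of looks.
A direct martingale argument is ruled out, since there are no nontrivial exchangeability martingales
in the filtration of the observations \cite{ALRW,RRLK}.
Recent work on optimal conformal change detection \cite{BR} goes through p-values.
The closest work concerns conditional e-variables in exponential families,
which Hao and Gr\"unwald \cite{HG} conjectured to be almost an e-process.
Corenflos \cite{Corenflos} showed, in a Gaussian model,
that their expectations at stopping times need not be bounded.
For exchangeability, we show that the analogous conditional e-variables
obey a Ville-type inequality when likelihood ratios are bounded
(Proposition~\ref{prop:optimal}).

Section~\ref{sec:stakes} gives the definitions, and Sect.~\ref{sec:finite} treats a finite horizon.
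The online setting is the topic of Sect.~\ref{sec:stable}, for stable e-predictors,
and of Sect.~\ref{sec:arbitrary}, for arbitrary ones.
Section~\ref{sec:limits} contains lower bounds, and Sect.~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

\section{Conformal e-predictors and their stakes}
\label{sec:stakes}

The observations $Z_1,Z_2,\dots$ take values in a measurable space $\mathbf Z$.
A \emph{conformal e-predictor} is a nonnegative measurable function $f$
on non-empty finite sequences of observations with two properties:
$f(z_1,\dots,z_n)$ is symmetric in $z_1,\dots,z_{n-1}$,
and the \emph{e-scores}
\[
  \alpha_i:=f(z_1,\dots,z_{i-1},z_{i+1},\dots,z_n,z_i),\qquad i=1,\dots,n,
\]
have average~1.
These are the e-predictors called admissible in \cite{VNG}, and we consider no others.
Set
\[
  E_n:=f(Z_1,\dots,Z_n),\qquad
  S_{m,n}:=E_{m+1}\dots E_n,\qquad
  S_n:=S_{0,n},
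\]
empty products being~1.
Notice that $E_1=1$.

Let $\E_n$ denote averaging over all permutations of the first $n$ observations.
Then $\E_n\E_m=\E_n$ for $m\le n$,
and factors symmetric in the first $n$ observations can be taken outside $\E_n$.
Under exchangeability, $\E_n$ is a conditional expectation.
By definition $\E_nE_n=1$, and induction gives, as in \cite[Proposition~3]{VNG},
\begin{equation}\label{eq:one}
  \E_nS_{m,n}=1,\qquad m\le n.
\end{equation}

We measure the size of the bet at step $n$ by the \emph{stake}
\[
  h_n:=1-\left(\frac1n\sum_{i=1}^n\sqrt{\alpha_i}\right)^2\in[0,1),
\]
which is the sample variance of the square roots of the e-scores of $Z_1,\dots,Z_n$.
It is observable and symmetric in $Z_1,\dots,Z_n$.
It is 0 if the e-predictor \emph{abstains}, i.e., all $\alpha_i=1$.
It is $1-r$ if the capital is spread evenly over a fraction $r$ of the observations.
The stake of a block of steps is
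\[
  h_{m,n}:=1-\left(\E_n\sqrt{S_{m,n}}\right)^2\in[0,1),
\]
so that $h_n=h_{n-1,n}$.

\section{Validity over a finite horizon}
\label{sec:finite}

Our first result replaces the optional stopping theorem.
Stopping times may use all observations seen so far.

\begin{theorem}\label{thm:stopping}
  Let $Z_1,\dots,Z_N$ be exchangeable, let $f$ be any conformal e-predictor,
  and let $0\le n_0<\dots<n_J\le N$.
  Set $H:=\sum_{k=1}^J\E h_{n_{k-1},n_k}$.
  For every stopping time $\tau$ with values in $\{n_0,\dots,n_J\}$,
  \[
    \E S_{n_0,\tau}\le\left(\sqrt H+\sqrt{1+H}\right)^2\le2+4H.
  \]
  In particular, $\P(\max_kS_{n_0,n_k}\ge c)\le(2+4H)/c$ for all $c>0$.
\end{theorem}

\begin{proof}
  Put $R_k:=S_{n_{k-1},n_k}$ and
  \[
    u_k:=\E_{n_k}\left(S_{n_0,n_k}1_{\{\tau\ge n_k\}}\right),\qquad
    u'_k:=\E_{n_k}\left(S_{n_0,n_k}1_{\{\tau>n_k\}}\right).
  \]
  By \eqref{eq:one}, $0\le u'_k\le u_k\le1$.
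  Also $u_0=1$, $u'_J=0$, and $\E S_{n_0,\tau}=\sum_k\E(u_k-u'_k)$.
  As $R_k$ is symmetric in the first $n_{k-1}$ observations,
  $u_k=\E_{n_k}(R_ku'_{k-1})$.

  Fix $\theta\in(0,1)$ and let $\phi(u):=1/(1-\theta u)$.
  The Cauchy--Schwarz inequality gives
  \[
    1-h_{n_{k-1},n_k}
    \le\E_{n_k}\bigl(R_k(1-\theta u'_{k-1})\bigr)\,\E_{n_k}\phi(u'_{k-1})
    =\frac{\E_{n_k}\phi(u'_{k-1})}{\phi(u_k)}.
  \]
  Since $\phi\le1/(1-\theta)$ on $[0,1]$, it follows that
  \[
    \E\phi(u_k)\le\E\phi(u'_{k-1})+\frac{\E h_{n_{k-1},n_k}}{1-\theta}.
  \]
  We also have $\phi(u_k)-\phi(u'_k)\ge\theta(u_k-u'_k)$.
  Summing over $k$, we obtain
  $\theta\,\E S_{n_0,\tau}\le\phi(1)-\phi(0)+H/(1-\theta)$, that is,
  \[
    \E S_{n_0,\tau}\le\frac H\theta+\frac{1+H}{1-\theta}.
  \]
  It remains to take the infimum over $\theta$.
\end{proof}

The theorem involves the \emph{expected} stakes,
and this explains the counterexample in \cite{VNG}.
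That e-predictor abstains until a rare symbol appears and then stakes almost everything.
Its expected total stake is therefore enormous at a time
when, on most paths, it has risked nothing.
The next two sections give ways of excluding such a discrepancy.

\section{Validity in the online setting: stable e-predictors}
\label{sec:stable}

From now on the sequence $Z_1,Z_2,\dots$ is infinite.
Our bounds will be stated through the function
\[
  \Phi(x):=\frac{21+4\ln^+x}{x},\qquad x>0,
\]
where $\ln^+:=\max(\ln,0)$.
The constants have not been optimized.

Let $\Delta_n(f)$ be the supremum of the absolute change in $f(z_1,\dots,z_n)$
caused by replacing one of $z_1,\dots,z_{n-1}$.
We call $f$ \emph{$(b,\beta)$-stable} if
\[
  f\le b\qquad\text{and}\qquad\Delta_n(f)\le\beta/n\quad\text{for all $n\ge2$}.
\]
This is uniform stability in the sense of Bousquet and Elisseeff \cite{BE},
at its usual rate.

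\begin{theorem}\label{thm:stable}
  Let $Z_1,Z_2,\dots$ be exchangeable and $f$ be $(b,\beta)$-stable.
  With $K:=96((b+1)^2+2\beta^2)$, we have, for all $c>0$,
  \[
    \P(\exists n:S_n\ge c)\le\Phi(c/K).
  \]
\end{theorem}

For small bets both the constant and the logarithm disappear,
although the horizon is infinite and the total stake is unrestricted.

\begin{theorem}\label{thm:exact}
  For all $c>1$ and $\eta>0$ there is $\epsilon>0$ with the following property.
  If $|f-1|\le\epsilon$ and $\Delta_n(f)\le\epsilon/n$ for all $n\ge2$,
  then for every exchangeable sequence $Z_1,Z_2,\dots$,
  \[
    \P(\exists n:S_n\ge c)\le\frac{1+\eta}{c}.
  \]
\end{theorem}

The proof shows that, for IID observations and on a deterministic time scale,
$\ln S_n$ is close in distribution to a Brownian log likelihood ratio.
This accounts, in the limit of small bets, for the similarity observed in \cite{VNG2}.

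\begin{example}
  The e-predictor used in the experiments of \cite{VNG} is
  \[
    f(z_1,\dots,z_n):=\frac{L(z_n)}{\frac1n(L(z_1)+\dots+L(z_n))},
  \]
  where $L$ is a likelihood ratio.
  If $\rho:=\sup L/\inf L<\infty$,
  then $f$ is $(\rho,\rho(\rho-1))$-stable and $|f-1|\le\rho-1$.
  So Theorem~\ref{thm:stable} covers both the Bernoulli experiment ($\rho=3/2$)
  and the Cauchy experiment ($\rho=100/49$) in \cite{VNG},
  and Theorem~\ref{thm:exact} applies as $\rho\to1$.
  The function $L$ may also vary with $n$, provided the same $\rho$ serves for all $n$.
\end{example}

For a second example, take as the alternative hypothesis
that the $Z_t$ are independent with densities $q_t$.
Let
\[
  \pi_n(z_1,\dots,z_n):=\per\bigl(q_t(z_i)\bigr)_{t,i\le n},\qquad\pi_0:=1,
\]
where $\per$ is the permanent.
The likelihood ratio conditional on the multiset of observations is
\begin{equation}\label{eq:optimal}
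  S_n=\frac{n!\,q_1(Z_1)\dots q_n(Z_n)}{\pi_n(Z_1,\dots,Z_n)}.
\end{equation}
Among all e-variables for exchangeability based on $n$ observations,
it has the largest expected logarithm under the alternative (see, e.g., \cite{Koning}).
For binary observations allocated to two groups by a fixed schedule,
it is the classical conditional likelihood ratio of the $2\times2$ table.

\begin{proposition}\label{prop:optimal}
  Suppose the densities $q_t$, with respect to some finite measure,
  all take values in $[1,\rho]$.
  Then \eqref{eq:optimal} is the conformal e-pseudomartingale
  of a $(\rho^2,\beta)$-stable e-predictor, where $\beta$ depends only on $\rho$.
\end{proposition}

Theorem~\ref{thm:stable} also lets us merge evidence,
which \cite{VNG2} lists as a difficulty for conformal e-testing.
We use the device of adjusting a running maximum \cite{Dawid,CR}.
The function $g(x):=x/(3+\ln x)^3$ is increasing on $[1,\infty)$, and
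\[
  C:=g(1)+\int_1^\infty g'(x)\Phi(x/K)\,\mathrm dx<\infty.
\]
So for a stable e-predictor, $g(\max_{t\le n}S_t)/C$ is an e-process:
its expectation at any stopping time is at most~1.
Such processes can be averaged.
When $S_n$ is large, the conversion loses at most $3\ln\ln S_n+O(1)$ on the log scale,
regardless of $n$.

\section{Validity in the online setting: arbitrary e-predictors}
\label{sec:arbitrary}

Stability may be impossible to check when the e-scores come from a complicated learning algorithm.
The stakes, however, are observable, and it is enough to watch them.

\begin{theorem}\label{thm:schedule}
  Let $Z_1,Z_2,\dots$ be exchangeable and $f$ be any conformal e-predictor.
  Fix numbers $\Lambda\ge1$ and $\sigma_1,\sigma_2,\ldots\ge0$, and let $G_n$ be the event
  \[
    \sigma_t\le h_t\le\Lambda(\sigma_t+1/t)\qquad\text{for all $t\le n$}.
  \]
  Then, for all $c>0$,
  \begin{equation}\label{eq:schedule}
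    \P(\exists n:S_n\ge c\text{ and $G_n$ holds})\le\Phi\left(\frac{c}{28\Lambda}\right).
  \end{equation}
\end{theorem}

With $\sigma_t=0$ the only requirement is $h_t\le\Lambda/t$.
It can always be enforced by shrinking the e-scores towards~1.

If nothing at all is known about the stakes, we can average over time.

\begin{theorem}\label{thm:average}
  Let $Z_1,Z_2,\dots$ be exchangeable and $f$ be any conformal e-predictor.
  For all $c>0$,
  \[
    \P\left(\exists n:\frac{S_1+\dots+S_n}{n}\ge c\right)\le2\Phi(c/72),
    \qquad
    \P(\exists k:S_{2^k}\ge c)\le\Phi(c/12).
  \]
\end{theorem}

Thus, under exchangeability, the running average is almost surely bounded even when $S_n$ is not.
The second inequality allows infinitely many looks with one fixed threshold.

\section{Limits of validity}
\label{sec:limits}

The rate $1/n$ in the definition of stability cannot be weakened at all.

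\begin{proposition}\label{prop:rate}
  Let $\omega_n>0$ and $\omega_n\to\infty$.
  There is a conformal e-predictor on $\mathbf Z=\{-1,1\}$
  with $\frac12\le f\le\frac32$ and $\Delta_n(f)\le\omega_n/n$
  such that $\sup_nS_n=\infty$ almost surely when the $Z_n$ are independent fair signs.
\end{proposition}

This strengthens \cite[Proposition~2]{VNG},
where the e-values are unbounded and the distribution depends on the threshold.

Theorems~\ref{thm:schedule} and~\ref{thm:average} are sharp up to absolute constants.

\begin{proposition}\label{prop:log}
  Let the $Z_n$ be independent and uniform on $[0,1]$.
  \begin{enumerate}
  \item[(a)]
    For all $c\ge\Lambda\ge4$ there are $f$ and $(\sigma_t)$
    for which the probability in \eqref{eq:schedule}
    is at least $\frac{\Lambda}{16c}\ln\frac{4c}{\Lambda}$.
  \item[(b)]
    For every $c>1$ there is $f$ for which both probabilities in Theorem~\ref{thm:average}
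    are at least $\frac{\ln c}{10c}$.
  \end{enumerate}
\end{proposition}

For Theorem~\ref{thm:stable} we do not have a matching lower bound,
but the factor $\ln c$ cannot be replaced by a constant.

\begin{proposition}\label{prop:root}
  There are constants $b,\beta,\delta>0$ and an IID sequence of observations
  such that, for arbitrarily large $c$,
  some $(b,\beta)$-stable e-predictor has
  $\P(\exists n:S_n\ge c)\ge\delta\sqrt{\ln c}/c$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

A conformal e-pseudomartingale can be monitored forever against a constant threshold
if its e-predictor is bounded and stable, if its stakes follow a schedule,
or if it is averaged over time.
In each case Ville's bound is exceeded by at most a factor of order $\ln c$.
The following questions remain open:
\begin{itemize}
\item
  What is the exact order of the factor in Theorem~\ref{thm:stable}?
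  It lies between $\sqrt{\ln c}$ and $\ln c$.
\item
  The constants in Theorem~\ref{thm:stopping} are small,
  but those in the infinite-horizon bounds are large.
  Is there a version of Theorem~\ref{thm:exact} with an explicit, practically useful $\epsilon$?
\item
  Can the boundedness of the likelihood ratios in Proposition~\ref{prop:optimal}
  be replaced by a moment condition, at the price of a bound depending on the distribution?
\end{itemize}

\appendix
\section{Proofs for Sections~\ref{sec:stable} and~\ref{sec:arbitrary}}

The law of the first $N$ terms of an infinite exchangeable sequence
is a limit in total variation of mixtures of IID laws \cite{DF}.
Our events are increasing unions of events with a finite horizon,
and our bounds do not depend on the distribution.
We may therefore assume throughout this appendix that the observations are IID.

We use three classical facts.
\begin{itemize}
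\item
  \emph{Hoeffding's variance bound} \cite[Theorem~5.2]{Hoeffding}.
  If $X$ is a square-integrable symmetric function of $Z_1,\dots,Z_m$ and $n\ge m$, then
  \begin{equation}\label{eq:gap}
    \Var(\E_nX)\le\tfrac mn\Var X.
  \end{equation}
\item
  \emph{Efron--Stein and bounded differences} \cite[Chaps.~3 and~6]{BLM}.
  Let $X^{(i)}$ be $X=X(Z_1,\dots,Z_n)$ with $Z_i$ resampled.
  Then $\Var X\le\sum_i\E(X-X^{(i)})_+^2$.
  If replacing $Z_i$ changes $X$ by at most $d_i$,
  then $\Var X\le\frac14\sum_id_i^2$ and
  $\E e^{\lambda(X-\E X)}\le\exp(\frac18\lambda^2\sum_id_i^2)$ for all real $\lambda$.
\item
  \emph{Hardy's inequality} \cite[Theorem~326]{HLP}.
  The operator $(\mu_n)\mapsto(\frac1n\sum_{i\le n}\mu_i)$ has norm at most 2 on $\ell^2$.
  Hence so does its adjoint, $(\mu_n)\mapsto(\sum_{n\ge i}\mu_n/n)$.
\end{itemize}

\subsection*{Three lemmas}

The first two lemmas say that accumulated stakes are unlikely to fall far below their mean.
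The first follows the operator-norm method for Markov chains (see, e.g., \cite{LP}),
with \eqref{eq:gap} as the spectral gap.

\begin{lemma}\label{lem:gap}
  Let $1\le n_1<n_2<\dots$ and $\gamma_k:=1-n_k/n_{k+1}$.
  If $Y_k\ge0$ is a symmetric function of $Z_1,\dots,Z_{n_k}$ for each $k$, then
  \[
    \E\prod_{k=1}^J(1+Y_k)^{-1/2}
    \le\exp\left(-\frac12\sum_{k=1}^J\E\frac{Y_k}{1+Y_k/\gamma_k}\right).
  \]
\end{lemma}

\begin{proof}
  Let $\psi_k:=\E_{n_k}\prod_{j<k}(1+Y_j)^{-1/2}$.
  Fix $k$, drop it from $Y_k$ and $\gamma_k$, and put
  $\chi:=(1+Y)^{-1/2}\psi_k$ and $y:=\E\frac{Y}{\gamma+Y}$.
  Then $\psi_{k+1}=\E_{n_{k+1}}\chi$, so by \eqref{eq:gap},
  \[
    \E\psi_{k+1}^2\le(1-\gamma)\E\chi^2+\gamma(\E\chi)^2.
  \]
  By Cauchy--Schwarz, $\gamma(\E\chi)^2\le(1-y)\E((\gamma+Y)\chi^2)$.
  Therefore
  \[
    \E\psi_{k+1}^2
    \le\E\bigl((1+Y-y(\gamma+Y))\chi^2\bigr)
    \le(1-\gamma y)\E\bigl((1+Y)\chi^2\bigr)
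    =(1-\gamma y)\E\psi_k^2.
  \]
  Iterate from $\psi_1=1$, and use $\E\psi_{J+1}\le(\E\psi_{J+1}^2)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:lower}
  For $n=1,\dots,N$, let $s_n\ge0$ be a symmetric function of $Z_1,\dots,Z_n$
  that changes by at most $\beta/n$ when one argument is replaced.
  With $\Sigma:=\sum_n\E s_n^2$,
  \[
    \E\exp\left(-\sum_ns_n^2\right)\le\exp\left(-\frac{\Sigma}{12(1+4\beta^2)}\right).
  \]
\end{lemma}

\begin{proof}
  Call $n$ \emph{regular} if $\E s_n^2\le2(\E s_n)^2$.

  Suppose first that the regular $n$ contribute at least half of $\Sigma$.
  Put $\mu_n:=\E s_n$ for regular $n$ and $\mu_n:=0$ otherwise,
  so that $M:=\sum\mu_n^2\ge\Sigma/4$.
  The sum $X:=\sum\mu_ns_n$ has mean $M$.
  Replacing $Z_i$ changes it by at most $d_i:=\beta\sum_{n\ge i}\mu_n/n$,
  and $\sum d_i^2\le4\beta^2M$ by Hardy's inequality.
  Since $\sum s_n^2\ge2\theta X-\theta^2M$ for every $\theta$,
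  \[
    \E e^{-\sum s_n^2}\le\exp\bigl(M(\theta^2-2\theta+2\theta^2\beta^2)\bigr).
  \]
  For $\theta:=1/(1+2\beta^2)$ this is $\exp(-M/(1+2\beta^2))$, which suffices.

  Otherwise the irregular $n$ contribute at least half of $\Sigma$.
  For such an $n$, put $a:=\beta/\sqrt n$, $r_n:=\min(s_n,a)$, and $g:=s_n-r_n$.
  We have $\E s_n^2<2\Var s_n\le a^2/2$, so $p:=\P(s_n>a)\le1/2$.
  Efron--Stein gives $\Var g\le a^2p$, and Cauchy--Schwarz gives $(\E g)^2\le p\,\E g^2$.
  Hence $\E g^2\le2a^2p\le2\E r_n^2$, and so $\E s_n^2\le6\E r_n^2$.
  Now apply Lemma~\ref{lem:gap} with $n_k=k$,
  taking $Y_n:=2r_n^2$ for irregular $n$ and $Y_n:=0$ otherwise.
  As $e^{-s_n^2}\le(1+Y_n)^{-1/2}$ and $Y_n/\gamma_n=(n+1)Y_n\le4\beta^2$, the claim follows.
\end{proof}

The third lemma removes the horizon from Theorem~\ref{thm:stopping} by peeling.
For a grid $0=n_0<n_1<\dots$, let $H_k:=\sum_{l\le k}\E h_{n_{l-1},n_l}$.
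Let $D_k$ be the average of $2(\sqrt{S_m}-\sqrt{S_{n_{k+1}}})^2$ over $n_k<m\le n_{k+1}$.

\begin{lemma}\label{lem:peel}
  Suppose that $K\ge1$ and that events $G_0\supseteq G_1\supseteq\dots$ satisfy
  \begin{equation}\label{eq:decay}
    \E\left(S_{n_k}^{1/4}1_{G_k}\right)\le e^{-H_k/K}\qquad\text{for all $k$}.
  \end{equation}
  Then $\P(\exists k:S_{n_k}\ge c\text{ and $G_k$ holds})\le\Phi(c/K)$.
  The same bound holds with $D_k$ in place of $S_{n_k}$.
\end{lemma}

\begin{proof}
  Let $x:=\ln^+(c/K)$, and split the indices into the intervals
  \[
    I_0:=\{k:H_k<Kx\},\qquad
    I_j:=\{k:x+j-1\le H_k/K<x+j\},\quad j\ge1.
  \]
  By Theorem~\ref{thm:stopping}, $I_0$ contributes at most $(4+4Kx)/c$ to the probability.

  Let $k$ be the first element of a non-empty $I_j$, $j\ge1$.
  If $S_{n_l}\ge c$ and $G_l$ holds for some $l\in I_j$, then one of two things happens.
  Either $S_{n_k}\ge e^{-j/2}$ and $G_k$ holds;
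  by \eqref{eq:decay}, this has probability at most $e^{j/8-x-j+1}\le e^{1-j/2}K/c$.
  Or $S_{n_k,n_l}\ge ce^{j/2}$ for some $l\in I_j$;
  by Theorem~\ref{thm:stopping}, this has probability at most $(4+4K)e^{-j/2}/c$.
  Thus
  \begin{equation}\label{eq:layer}
    \P(\exists l\in I_j:S_{n_l}\ge c\text{ and $G_l$ holds})\le11Ke^{-j/2}/c.
  \end{equation}
  Since $11\sum_{j\ge1}e^{-j/2}<17$, the total is at most $K(21+4x)/c=\Phi(c/K)$.

  For the second claim, let $k\le l$ and $n:=n_{l+1}$.
  Then $D_l=S_{n_k}D_{k,l}$,
  where $D_{k,l}$ is the average of $2S_{n_k,m}(1-\sqrt{S_{m,n}})^2$ over $n_l<m\le n$.
  By \eqref{eq:one}, each of these terms has expectation
  \[
    4\left(1-\E\sqrt{S_{m,n}}\right)\le4\left(1-\E\sqrt{S_{n_l,n}}\right)\le4\E h_{n_l,n},
  \]
  where the first inequality uses $\E_m\sqrt{S_{n_l,m}}\le1$.
  So if $k$ is the first element of $I_j$,
  then $\sum_{l\in I_j}\E D_{k,l}$ is at most $4+4Kx$ for $j=0$ and at most $4+4K$ for $j\ge1$.
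  Repeat the argument above with Markov's inequality in place of Theorem~\ref{thm:stopping}.
\end{proof}

Unless stated otherwise, we take the $G_k$ to be the sure event.

\subsection*{Proof of Theorem~\ref{thm:stable}}

Put $\xi_n:=E_n-1$, $W_n:=\sum_{t\le n}\E\xi_t^2$,
and $\zeta_n:=\xi_n^2/(2(b+1)^2)\in[0,\frac12]$.
We have
\[
  \sqrt{E_n}=\frac{1+E_n}{2}\sqrt{1-\left(\frac{E_n-1}{E_n+1}\right)^2}
  \le\frac{1+E_n}{2}e^{-\zeta_n}.
\]
As $(1+f)/2$ is a conformal e-predictor, \eqref{eq:one} and Cauchy--Schwarz give
$\E S_n^{1/4}\le(\E e^{-\sum\zeta_t})^{1/2}$, sums being over $t\le n$.
Let $V_t:=\E(\zeta_t\mid Z_1,\dots,Z_{t-1})$.
Since $e^{-2\zeta}\le1-\zeta$ on $[0,\frac12]$,
the process $\exp(\sum(V_t-2\zeta_t))$ is a supermartingale.
Another use of Cauchy--Schwarz gives
\[
  \E S_n^{1/4}\le\left(\E e^{-\sum V_t}\right)^{1/4}.
\]
Here $V_1=0$, and $s_t:=\sqrt{V_{t+1}}$ is symmetric in $Z_1,\dots,Z_t$.
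By the triangle inequality in $L^2$, replacing one argument changes $s_t$
by at most $\beta/(\sqrt2(b+1)t)$.
Lemma~\ref{lem:lower} now yields $\E S_n^{1/4}\le e^{-W_n/K}$.
Finally, $h_t\le\E_t(\sqrt{E_t}-1)^2\le\E_t\xi_t^2$.
So $H_n\le W_n$ for the grid $n_k=k$, and Lemma~\ref{lem:peel} applies.
\qed

\subsection*{Proof of Theorem~\ref{thm:exact}}

Keep the notation $\xi_n$, $W_n$, $H_n$.
We may assume $\epsilon\le1/2$, so that $f$ is $(2,1)$-stable.
Squaring is $2\sqrt2$-Lipschitz on $[0,\sqrt2]$,
so $\E_t\xi_t^2\le8h_t$ and $W_n\le8H_n$.
Summing \eqref{eq:layer} over large $j$,
we find $T$, depending only on $c$ and $\eta$, such that
\[
  \P(\exists n:W_n>T,\ S_n\ge c)\le\eta/(2c).
\]
If the theorem were false, there would thus be a sequence
of e-predictors, IID distributions, and finite horizons $N$,
with $\epsilon\to0$ and $W_N\le T$, such that
\begin{equation}\label{eq:contra}
  \P\left(\max_{n\le N}S_n\ge c\right)>(1+\eta/2)/c.
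\end{equation}

We first show that the quadratic variation is nearly deterministic.
Let $v_t:=\E(\xi_{t+1}^2\mid Z_1,\dots,Z_t)$ and $\mu_t:=\sqrt{\E v_t}$.
Replacing one observation changes $\sqrt{v_t}$ by at most $\epsilon/t$,
and so decreases $v_t$ by at most $2\epsilon\sqrt{v_t}/t$.
By Efron--Stein, $\Var v_t\le4\epsilon^2\mu_t^2/t$.
For $s\le t$, \eqref{eq:gap} gives
\[
  \Cov(v_s,v_t)=\Cov(\E_tv_s,v_t)\le4\epsilon^2\mu_s\mu_t/t.
\]
By Hardy's inequality, $\Var\sum_{t<n}v_t\le16\epsilon^2T$ for all $n\le N$.
The martingale $\sum_{t<n}(\xi_{t+1}^2-v_t)$ has variance at most $\epsilon^2T$.
Hence
\begin{equation}\label{eq:clock}
  \E\left(\sum_{t\le n}\xi_t^2-W_n\right)^2\le25\epsilon^2T,\qquad n\le N.
\end{equation}

Append independent fair $\pm\epsilon$ variables to $\xi_1,\dots,\xi_N$,
increasing $N$ until $T\le W_N\le T+\epsilon^2$,
and keep $S_n=\prod_{t\le n}(1+\xi_t)$.
This preserves \eqref{eq:contra} and \eqref{eq:clock}.
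Read backwards, $\xi_N,\dots,\xi_1$ is a martingale difference sequence.

We use McLeish's theorem \cite[Theorem~3.2]{McLeish}.
Suppose the terms of a martingale difference array are bounded by constants tending to 0,
and that their partial sums of squares, on a deterministic time scale $u\in[0,T]$,
tend to $u$ in probability for each $u$.
Then the partial sums converge weakly to standard Brownian motion.

By \eqref{eq:clock}, this applies to $\sum_{t>n}\xi_t$ on the time scale $W_N-W_n$.
Brownian increments are invariant in law under time reversal,
so $\sum_{t\le n}\xi_t$, on the time scale $W_n$, also converges to a Brownian motion $B$.
By \eqref{eq:clock} and monotonicity,
$\max_{n\le N}|\sum_{t\le n}\xi_t^2-W_n|\to0$ in probability.
As $\ln(1+\xi_t)=\xi_t-\xi_t^2/2+O(\epsilon\xi_t^2)$,
$\max_{n\le N}\ln S_n$ converges in distribution to $\max_{u\le T}(B_u-u/2)$.
The latter is at least $\ln c$ with probability at most $1/c$,
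which contradicts \eqref{eq:contra}.
\qed

\subsection*{Proof of Proposition~\ref{prop:optimal}}

Let $z_{-i}$ be $(z_1,\dots,z_n)$ without $z_i$, and set
\[
  f(z_1,\dots,z_n):=nq_n(z_n)\pi_{n-1}(z_{-n})/\pi_n(z_1,\dots,z_n).
\]
The expansion $\pi_n=\sum_iq_n(z_i)\pi_{n-1}(z_{-i})$ shows that $f$ is a conformal e-predictor.
Its product telescopes to \eqref{eq:optimal}, and
\begin{equation}\label{eq:inverse}
  \frac1f=\frac1n\sum_{i=1}^n\frac{q_n(z_i)}{q_n(z_n)}\,
  \frac{\pi_{n-1}(z_{-i})}{\pi_{n-1}(z_{-n})}.
\end{equation}
Every term of the sum lies in $[\rho^{-2},\rho^2]$, and hence so does $f$.

Let $1+\epsilon_m$ be the supremum of the cross-ratio
\[
  \frac{\per(C,x,y)\per(C,x',y')}{\per(C,x,y')\per(C,x',y)}
\]
over $m\times(m-2)$ matrices $C$ and columns $x,x',y,y'$, all with entries in $[1,\rho]$.
Clearly $0\le\epsilon_m\le\rho^2$.
Replacing $z_1$ changes each term of the sum in \eqref{eq:inverse} with $i\ne1$
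by a factor of at most $1+\epsilon_{n-1}$.
So $\Delta_n(f)\le\rho^6(1/n+\epsilon_{n-1})$ for $n\ge3$,
and it suffices to prove $\epsilon_m=O(1/m)$.
We do so by contracting cross-ratios, in the spirit of Birkhoff \cite{Birkhoff}.

Let $m\ge4$.
For $i\ne j$, let $w_{ij}$ be the permanent of $C$ without rows $i$ and $j$, and let $w_{ii}:=0$.
The cross-ratio equals $\sum\omega A/\sum\omega B$, the sums being over $(i,j,k,l)$, where
\[
  \omega:=x_iy_jx'_ky'_l\in[1,\rho^4],\qquad A:=w_{ij}w_{kl},\qquad B:=w_{il}w_{kj}.
\]
Write $\sum'$ for the sum over quadruples of distinct indices.
For these, $A/B$ is a cross-ratio of transposed matrices of order $m-2$,
so $A\le(1+\epsilon_{m-2})B$.
Exchanging $j$ and $l$ shows that $\sum'A=\sum'B$.
Therefore
\[
  {\sum}'\omega(A-B)={\sum}'(\omega-1)(A-B)\le(1-\rho^{-4})\epsilon_{m-2}\sum\omega B.
\]
There are at most $6m^3$ other quadruples.
For each, $\omega A$ is at most $\rho^8$ times any of the $m^2(m-1)^2$ positive terms $\omega B$.
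Hence
\[
  \epsilon_m\le(1-\rho^{-4})\epsilon_{m-2}+11\rho^8/m,
\]
and iteration gives $\epsilon_m=O(1/m)$, with a constant depending only on $\rho$.
\qed

\subsection*{Proofs of Theorems~\ref{thm:schedule} and~\ref{thm:average}}

We use the standard Hellinger decomposition \cite[Chap.~IV]{JS}, in reverse time.
For a grid $0=n_0<n_1<\dots$, put $a_k:=(1-h_{n_{k-1},n_k})^{1/2}>0$.
The induction proving \eqref{eq:one} shows that
$\sqrt{S_{n_k}}/(a_1\dots a_k)$ has expectation~1.
By Cauchy--Schwarz, for every event $G$,
\begin{equation}\label{eq:Hellinger}
  \E\left(S_{n_k}^{1/4}1_G\right)\le\bigl(\E(a_1\dots a_k1_G)\bigr)^{1/2}.
\end{equation}
Lemma~\ref{lem:gap} applies to the right-hand side because $(1-h)^{1/2}\le(1+h)^{-1/2}$.

\emph{Theorem~\ref{thm:schedule}.}
Modify $f$ so that it abstains whenever $h_t>\Lambda(\sigma_t+1/t)$,
keeping the original events $G_n$.
This changes nothing up to time $n$ on $G_n$,
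and the upper bound on the stakes now always holds.
Take $n_k=k$, and put
\[
  \Sigma:=\sum_{t\le n}\sigma_t,\qquad
  \Gamma:=\sum_{t\le n}\E\frac{h_t}{1+(t+1)h_t}.
\]
If $\sigma_t\ge1/t$, then $h_t\le2\Lambda\sigma_t$.
Otherwise $1+(t+1)h_t\le5\Lambda$.
Hence $H_n\le2\Lambda\Sigma+5\Lambda\Gamma\le7\Lambda\max(\Sigma,\Gamma)$.
On $G_n$ we have $a_1\dots a_n\le e^{-\Sigma/2}$,
and Lemma~\ref{lem:gap} gives $\E(a_1\dots a_n)\le e^{-\Gamma/2}$.
So \eqref{eq:Hellinger} yields \eqref{eq:decay} with $K=28\Lambda$,
and Lemma~\ref{lem:peel} completes the proof.

\emph{Theorem~\ref{thm:average}.}
Take $n_k:=2^{k-1}$ for $k\ge1$, so that $\gamma_k=1/2$.
Since $h/(1+2h)\ge h/3$ on $[0,1]$, Lemma~\ref{lem:gap} gives $\E(a_1\dots a_k)\le e^{-H_k/6}$.
Thus \eqref{eq:decay} holds with $K=12$, which proves the second inequality.
The average of $S_m$ over $n_k<m\le n_{k+1}$ is at most $2S_{n_{k+1}}+D_k$.
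If $n_k<n\le n_{k+1}$, then $n_{k+1}\le2n$, and so
\[
  \frac{S_1+\dots+S_n}{n}\le2\max_{l\le k}\left(2S_{n_{l+1}}+D_l\right).
\]
This can reach $c$ only if some $S_{n_l}$ or some $D_l$ reaches $c/6$.
Apply both parts of Lemma~\ref{lem:peel}.
\qed

\section{Proofs for Sect.~\ref{sec:limits}}

The e-predictors below abstain at all steps not mentioned.
To \emph{back} a set is to spread the capital evenly over the observations lying in it,
abstaining if there are none.

\subsection*{Proof of Proposition~\ref{prop:rate}}

The construction is suggested by the ballot theorem.
Let $X_n:=Z_1+\dots+Z_n$.
For an integer $\ell\ge4$, put $\lambda(x):=-x/\max(x^2,\ell^2)$ and
\begin{equation}\label{eq:wall}
  E_n:=1+\lambda(X_n)(Z_n-X_n/n).
\end{equation}
This is a conformal e-value lying in $[\frac12,\frac32]$.
As $\lambda$ is $\ell^{-2}$-Lipschitz and $x\lambda(x)\in[-1,0]$,
we have $\Delta_n\le2/\ell^2+1/n$.
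If $|X_n|\ge\ell$, then $E_n=X_{n-1}/X_n+1/n$.

We use \eqref{eq:wall} in disjoint stages $j=1,2,\dots$.
Let the previous stage end at time $M$, with $M:=0$ for $j=1$.
By the central limit theorem and the arcsine law,
there are $\delta>0$ and an integer $\kappa$ such that, for all large $N$,
the following event has probability at least $1-2^{-j}$:
$|X_N|\ge\delta\sqrt N$, and the walk visits 0 during $(N,\kappa N]$.
Let stage $j$ be $(N,\kappa N]$, with $\ell:=\lfloor\delta\sqrt N/(j2^{M+1})\rfloor$.
On this stage $n\Delta_n$ stays bounded as $N\to\infty$.
So we can choose $N>M$ so large that the probability bound holds,
$\ell\ge4$, and $n\Delta_n\le\omega_n$ throughout the stage.

On the event above, let $\tau$ be the first time after $N$ with $|X_\tau|=\ell$.
The product telescopes, giving $S_\tau\ge2^{-M}|X_N|/\ell\ge j$.
By the Borel--Cantelli lemma, this almost surely happens for all large $j$.
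\qed

\subsection*{Proof of Proposition~\ref{prop:log}}

(a)
Let $p:=2/\Lambda\le1/2$ and $r_j:=(1-p)^{1-j}/(2c)$,
and let $J$ be the largest $j$ with $r_j\le p$.
Since $-\ln(1-p)\le2p$, we have $J>\frac\Lambda4\ln\frac{4c}{\Lambda}$.
At step $N+j$, for $j=1,\dots,J$, set $\sigma_{N+j}:=p/2$
and count the observations below $p$, including the current one.
Back $[p,1]$ if the count is even, and back $[0,r_j)$ if it is odd.
All other $\sigma_t$ are 0.

Let $A_j$ be the event that the count is even at time $N$,
that $Z_{N+1},\dots,Z_{N+j-1}\ge p$, and that $Z_{N+j}<r_j$.
These events are disjoint, and $\P(A_j)\ge\frac12(1-p)^{j-1}r_j=1/(4c)$.
Let $N\to\infty$.
By the law of large numbers, on $A_j$ the stakes tend in probability
to $p$ at the steps $N+1,\dots,N+j-1$ and to $1-r_j$ at step $N+j$,
while $S_{N+j}\to(1-p)^{1-j}/r_j=2c$.
The upper bounds on these stakes hold because $\Lambda p/2=1$.
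So the probability in \eqref{eq:schedule} is at least $J/(4c)-o(1)$.

(b)
Let $r_j:=e^{2(j-1)}/(3c)$, and let $J$ be the largest $j$ with $r_j\le1$,
so that $J>\frac12\ln(3c)$.
Take rapidly increasing powers of two, $t_1\ll\dots\ll t_J$.
Let $C_j$ be the event that none of the first $2t_j$ observations is below $1/t_j$.
At step $t_j$, back $[1-r_j,1]$ if some observation so far is below $1/t_j$,
and abstain otherwise.
For $j<J$ and $2t_j<n<t_{j+1}$, set
\[
  E_n:=\E_{n-1}1_{C_j}/\E_n1_{C_j},
\]
abstaining if the denominator is 0.
On $C_j$ these factors multiply to $1/\E_{t_{j+1}-1}1_{C_j}$.
By \eqref{eq:gap}, this tends in probability to $1/\P(C_j)$ as $t_{j+1}\to\infty$.

The events
\[
  A_j:=C_1\cap\dots\cap C_{j-1}\cap\Bigl\{\min_{i<t_j}Z_i<1/t_j\Bigr\}\cap\{Z_{t_j}\ge1-r_j\}
\]
are disjoint.
Let $t_J,\dots,t_1$ tend to infinity, in this order.
Then $\P(C_j)\to e^{-2}$ and
\[
  \P(A_j)\to e^{-2(j-1)}(1-e^{-1})r_j=\frac{1-e^{-1}}{3c}.
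\]
On $A_j$, $S_n$ is constant for $t_j\le n\le2t_j$,
and its value tends in probability to $e^{2(j-1)}/r_j=3c$.
The running average at time $2t_j$ is at least half of this value.
So both probabilities are at least $J(1-e^{-1})/(3c)-o(1)$,
and $J(1-e^{-1})/3>\frac1{10}\ln c$.
\qed

\subsection*{Proof of Proposition~\ref{prop:root}}

Let $Z_i=(x_i,y_{i,1},y_{i,2},\dots)$,
where all $x_i\in\{0,1\}$ and $y_{i,n}\in\{-1,1\}$ are independent and uniform.
Put $\bar x_n:=\frac1n\sum_{i\le n}x_i$ and $\bar y_n:=\frac1n\sum_{i\le n}y_{i,n}$.
Define
\begin{align*}
  \kappa(\lambda)&:=\tfrac12(1+\lambda)\ln(1+\lambda)+\tfrac12(1-\lambda)\ln(1-\lambda),\\
  \psi(u)&:=C_0-u\ln u-(1-u)\ln(1-u)-2(1-u)\ln2,
\end{align*}
where $C_0>0$ is determined by $\psi(1/3)=\kappa(1/5)$.
There are an interval $U\subseteq[0.3,0.35]$ around $1/3$
and a Lipschitz function $\lambda:[0,1]\to[\frac18,\frac14]$
with $\kappa(\lambda(u))=\psi(u)$ on $U$.
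For large $N$, let $c:=e^{C_0N}$ and
\[
  E_n:=
  \begin{cases}
    1+\lambda(\bar x_n)(y_{n,n}-\bar y_n)&\text{if $n\le N$}\\
    1+(x_n-\bar x_n)/\max(\bar x_n,\frac14)&\text{if $n>N$}.
  \end{cases}
\]
This e-predictor is $(b,\beta)$-stable with $b$ and $\beta$ independent of $N$.

Fix $k$ with $k/N\in U$.
Let $\tilde\P_k$ have density $S_N$ with respect to $\P(\,\cdot\mid x_1+\dots+x_N=k)$,
and write $\tilde\E_k$ for its expectation.
Given the $x_i$, the variables $E_1,\dots,E_N$ are independent with mean~1 under $\P$,
as they use different $y$-coordinates.
So under $\tilde\P_k$ they remain conditionally independent,
and the $x_i$ keep their conditional law.
Under $\tilde\P_k$, given the $x_i$, the variable $\ln E_n$ is bounded
and has mean $\kappa(\lambda(\bar x_n))+O(n^{-1/2})$.
Also $\tilde\E_k|\bar x_n-k/N|\le n^{-1/2}$.
By the Chebyshev and Markov inequalities,
there is an event $A_k$, determined by $Z_1,\dots,Z_N$ and with $\tilde\P_k(A_k)\ge1/2$,
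on which $\ln S_N=N\psi(k/N)+O(\sqrt N)$, uniformly in $k$.

Suppose that $x_{N+1}=\dots=x_n=1$.
Then
\begin{equation}\label{eq:run}
  S_n=S_N\binom{n}{N-k}\Big/\binom Nk,
\end{equation}
and the successive factors lie in $[\frac32,4]$ for $n\le3N/2$.
On $A_k$, Stirling's formula shows that the logarithm of \eqref{eq:run}
at $n=2(N-k)$ is $\ln c+O(\sqrt N)$.
Let $\tau$ be the first $n>N$ at which the right-hand side of \eqref{eq:run} reaches $c$;
it is determined by $Z_1,\dots,Z_N$.
On $A_k$ we thus have $\tau=2(N-k)+O(\sqrt N)$, and the value reached is at most $4c$.
The required run of ones has conditional probability
\[
  2^{N-\tau}\ge\frac{2^{N-\tau}}{4c}\,S_N\binom{\tau}{N-k}\Big/\binom Nk.
\]
Taking expectations and summing over $k$,
\[
  \P(\exists n:S_n\ge c)
  \ge\frac1{4c}\sum_{k:\,k/N\in U}\tilde\E_k\left(1_{A_k}2^{-\tau}\binom{\tau}{N-k}\right).
\]
On $A_k$ we have $N-k=\tau/2+O(\sqrt N)$,
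so each summand is at least a constant multiple of $N^{-1/2}$.
The number of summands is of order $N$, and $N=\ln c/C_0$.
\qed

\end{document}
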